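# The Hidden Game Problem Without Strict Dominance

Claude

*Autonomous unpublished manuscript*

## Abstract

In the hidden game problem of Buzaglo, Golowich and Hazan, a player with a huge number $N$ of actions must minimize swap regret efficiently when $r$ unknown actions strictly dominate the rest. We assume only that $r$ unknown strategies contain an $\varepsilon$-best response to every strategy of the opponent. Best responses may then be exponentially numerous and lie outside the hidden set.

Using best-response, softmax-sampling and payoff oracles, we obtain average swap regret $O(\delta)$ in $\mathrm{poly}(r,\log N,1/\delta)$ rounds and time. This holds with probability $0.99$ whenever $\varepsilon\le c\,\delta^2/\log(2r/\delta)$, for an absolute constant $c>0$. The same algorithm has external regret $O(\sqrt{T\log N})$ in every game. A second algorithm tolerates $\varepsilon$ almost linear in $\delta$, in quasi-polynomial time. As a consequence, an $O(\delta)$-correlated equilibrium of a two-player game can be computed in polynomial time with these oracles if just one player has a hidden set satisfying the first condition.

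## 1 Introduction

Games played in natural language, such as AI debate (Irving et al., 2018), have exponentially many actions. At this scale low external regret is cheap, but low swap regret is not. Buzaglo, Golowich and Hazan (2025) proposed to overcome this through hidden structure. They assume that each of $r$ unknown actions earns more than every remaining action, whatever the opponent does, and they name this assumption as a limitation.

Under that assumption the hidden set is easy to see, because every best response belongs to it. A debate is unlikely to behave this way. A flawed argument can do as well as a sound one, or slightly better, until the opponent finds the flaw. Flawed arguments vastly outnumber sound ones, and an optimizer will return whichever suits the current opponent. We therefore ask: *can a player efficiently exploit a small hidden set of good strategies when best responses do not reveal it?*

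We call $R$ an *$(r,\varepsilon)$-hidden set* if it has at most $r$ members and contains an $\varepsilon$-best response to every mixed strategy of the opponent. Which member is good may depend on the opponent. We seek an algorithm with two properties:

1. **In every game**, it has low external regret.
2. **When a hidden set exists**, it has low swap regret against all deviations in the full game, at a cost polynomial in $r$, $\log N$ and the inverse accuracy.

Our contributions are as follows.

- **Learning a substitute for the hidden set.** We give a new expansion step for double oracle methods. It maintains a small population of strategies and can be confronted only polynomially many times with an opponent strategy that the population answers badly. Its tolerance for $\varepsilon$ does not depend on $N$ (Theorem 4.3). A slower version tolerates $\varepsilon$ almost as large as the target accuracy (Theorem 3.3).
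- **Simultaneous regret bounds.** We turn either version into an algorithm with both properties, the slower one at quasi-polynomial cost (Theorem 5.1).
- **Equilibria.** In two-player games, a hidden set for one player gives an approximate correlated equilibrium in polynomial time. Hidden sets for both give an approximate Nash equilibrium with polynomially many oracle calls (Corollary 5.4).

**Theorem 1.1** (Theorem 5.1, informal). *Given $r$, $\delta$, $T$ and the oracles of Section 2.2, there is an algorithm with the following guarantees, each holding with probability $0.99$ against an adaptive opponent. Its external regret is $O(\sqrt{T\log N})$ in every game. If the game has an $(r,\varepsilon)$-hidden set with $\varepsilon\le c\,\delta^2/\log(2r/\delta)$, its swap regret is at most $4\delta T$ once*
$$T\ \ge\ \tilde O\big(r^3\log N/\delta^7\big).$$
*Each round takes time $\mathrm{poly}(T,\log N,1/\delta,\log r)$.*

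| | Assumption | Rounds for average swap regret $O(\delta)$ |
|---|---|---|
| Blum and Mansour (2007) | none | $N\log N/\delta^2$ |
| Dagan et al. (2024); Peng and Rubinstein (2024) | none | $(\log N/\delta^2)^{O(1/\delta)}$ |
| Buzaglo et al. (2025) | $r$ actions strictly dominate the rest | $r^3\log r/\delta^2$ |
| **Theorem 5.1** | hidden set, $\varepsilon\lesssim\delta^2/\log(2r/\delta)$ | $\tilde O(r^3\log N/\delta^7)$ |
| **Theorem 5.1**, variant | hidden set, $\varepsilon\lesssim\delta/H$ | $(r+1)^{O(H)}$ |

*Table 1. Here $H=\Theta(\log(\log N/\delta))$, and $\tilde O$ hides powers of $\log(2r/\delta)$. To our knowledge, no bound polynomial in $r$, $\log N$ and $1/\delta$ was known for hidden sets, even with $\varepsilon=0$.*

### 1.1 Related Work

**Swap regret in large games.** The algorithms of Dagan et al. (2024) and Peng and Rubinstein (2024) are polylogarithmic in $N$ but exponential in $1/\delta$. Both papers show that exponential dependence on a power of $1/\delta$ is unavoidable in general. Anagnostides et al. (2026a) prove such a lower bound in extensive-form games. Anagnostides et al. (2026b) show that polynomial-support correlated equilibria of two-player concave games are PPAD-hard to compute at inverse-polynomial accuracy. Polynomial bounds therefore call for structure.

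Fishelson et al. (2025) use a known low-dimensional embedding, whereas a game with a hidden set can have full rank. Lu et al. (2025) and Hait et al. (2025) adapt to deviations that are close to constant or close to the identity. Their complexity measure is of order $N$ for a deviation that splits the actions evenly between two targets, and their running time is polynomial in $N$.

**Double oracle methods.** The algorithm of Buzaglo et al. (2025), like that of McMahan et al. (2003), grows a restricted game by adding best responses. This can take exponentially many steps (Zhang and Sandholm, 2024). Assos et al. (2023) obtain bounds in terms of Littlestone dimension, and Dziwoki and Horčík (2026) study perturbed best responses in zero-sum games. Our bounds are instead in terms of the smallest population that answers every opponent well.

**Learning a cover.** Our population learner works from counterexamples, in the spirit of Angluin (1988) and Littlestone (1988). If the actions could be enumerated, the natural approach would be the reweighting used for set cover (Brönnimann and Goodrich, 1995; Alon et al., 2009). That approach reweights by thresholded payoffs, while our oracles see only sums of payoffs. Bhattacharyya et al. (2024) learn a polytope with few vertices from an approximate optimization oracle. Their tolerance shrinks with the dimension, and their query count is exponential in the inverse accuracy. The pairwise merging in Section 3 is inspired by Blum, Kalai and Wasserman (2003).

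**Simultaneous regret minimization.** Section 5 uses the fixed-point combination of Hazan and Kale (2007), Chen et al. (2024) and Buzaglo et al. (2025), on top of the Blum–Mansour reduction. We add a slowly moving external learner, so that the actions it proposes also have low swap regret.

## 2 Preliminaries and Setting

**Repeated play.** Player 1 has payoff matrix $A\in[0,1]^{N\times N}$, where $N\ge2$, and player 2 has $B\in[0,1]^{N\times N}$. Rectangular games are handled identically, with $N$ bounding both dimensions. In round $t$, player 1 announces $x_t\in\Delta_N$. The opponent then picks $y_t\in\Delta_N$, knowing $x_t$ and all earlier coin tosses. We define
$$\mathrm{Regret}=\max_{i}\sum_{t=1}^T(Ay_t)_i-\sum_{t=1}^Tx_t^\top Ay_t,$$
$$\mathrm{SwapRegret}=\max_{\phi:[N]\to[N]}\sum_{t=1}^T\sum_i x_t(i)(Ay_t)_{\phi(i)}-\sum_{t=1}^Tx_t^\top Ay_t .$$
If both players have swap regret at most $\delta T$, the average of $x_t\otimes y_t$ is a $\delta$-correlated equilibrium.

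We use the standard bound for Hedge (Cesa-Bianchi and Lugosi, 2006). With $k$ experts, rate $\eta$, and round-$t$ gains in $[0,\rho_t]$, its regret is at most $\frac{\ln k}{\eta}+\frac\eta8\sum_t\rho_t^2$.

### 2.1 Hidden sets

For $z\in\mathbb R^N_{\ge0}$, let $V(z)=\max_i(Az)_i$. We call $y\in\Delta_N$ a *belief*. The *gap* of a strategy $x$ at $y$ is
$$g_y(x)=V(y)-x^\top Ay\in[0,1].$$

**Definition 2.1** (Hidden set). Let $Y\subseteq\Delta_N$ be convex. A set $R\subseteq\Delta_N$ is an *$(r,\varepsilon)$-hidden set on $Y$* if $|R|\le r$ and every $y\in Y$ has some $c\in R$ with $g_y(c)\le\varepsilon$.

Both $R$ and $Y$ are fixed before play and unknown to the player. For $Y=\Delta_N$, the minimax theorem gives an equivalent condition: every action is weakly dominated, up to $\varepsilon$, by some mixture of $R$. The rows of $A$ are otherwise arbitrary. After rescaling, the model of Buzaglo et al. (2025) is a special case with $\varepsilon=0$.

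### 2.2 Oracle models

The player can look up entries of $A$. It can also submit a weighted history $z\in\mathbb R^N_{\ge0}$, written as a list of columns and weights, to two oracles.

- The *pure oracle* returns an arbitrary maximizer of $(Az)_i$. With payoff lookups, this gives $V(z)$.
- The *smooth oracle* returns $\arg\max_i\,(Az)_i+\xi_i$, for fresh independent standard Gumbel variables $\xi_i$. Equivalently, it samples from the softmax distribution $G(z)$, where $G(z)(i)\propto e^{(Az)_i}$.

These are the oracles of Buzaglo et al. (2025), with the noise specified to be Gumbel. Oracle calls and real arithmetic take unit time. Running times are stated for an opponent who plays pure actions. In general they are also polynomial in the support sizes of the $y_t$.

**Problem 2.2.** Using these oracles, achieve external regret $O(\sqrt{T\log N})$ in every game. Simultaneously, achieve swap regret $O(\delta T)$ within $\mathrm{poly}(r,\log N,1/\delta)$ rounds and time whenever the opponent plays in a set $Y$ that has an $(r,\varepsilon)$-hidden set, for $\varepsilon$ as large as possible.

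Without strict dominance, collecting best responses is no longer enough. The following version of the familiar "bigger number" example (compare Hazan and Koren, 2016) is proved in Appendix A.

**Proposition 2.3.** *Let $N\ge4QT$. Suppose an algorithm uses only the pure oracle and payoff lookups, and names at most $Q$ actions in its queries and strategies. Then in some game with a $(1,0)$-hidden set, its external regret is $T$ with probability at least $1/2$.*

## 3 Learning a Population by Merging

We first isolate the task of finding a substitute for $R$ and give a simple quasi-polynomial solution. Fix an accuracy $\delta\in(0,1)$ and a failure probability $\gamma\in(0,1)$, and put
$$\theta=\delta/9,\qquad n=\lceil(\ln N)/\theta\rceil .$$

**Definition 3.1** (Population learner). A *population learner* maintains a finite set $P\subseteq\Delta_N$. A *challenge* is a belief $y\in Y$ with $g_y(x)>\delta$ for every $x\in P$. An adversary who sees the learner's state submits challenges one at a time, and the learner may change $P$ after each.

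We want both $|P|$ and the number of possible challenges to be small.

**Sampled strategies.** Let $\mathrm{Draw}(z)$ be the empirical distribution of $s$ calls to the smooth oracle on $z$. A draw is *accurate* if its payoff against every column is within $\theta$ of that of $G(z)$. Its gap is then within $\theta$ of the gap of $G(z)$ at every belief. By Hoeffding's inequality, the choice
$$s=\Big\lceil\frac{\ln(4NJ/\gamma)}{2\theta^2}\Big\rceil\tag{1}$$
makes the first $J$ draws accurate with probability at least $1-\gamma/2$.

**Chains and conflict.** For a sequence of beliefs $D=(y_1,\dots,y_k)$, write $\Sigma D=\sum_u y_u$ and
$$\mathrm{conf}(D)=\min_{x\in\Delta_N}\frac1k\sum_{u=1}^kg_{y_u}(x)=\frac1k\Big(\sum_uV(y_u)-V(\Sigma D)\Big).$$
The conflict is small when one strategy is nearly optimal for all of $D$ on average. It can be computed with the pure oracle.

Call $D$ a *chain after $z$* if, for every $u$,
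$$g_{y_u}\big(G(z+y_1+\dots+y_{u-1})\big)\ge8\theta .$$
If $P$ contains an accurate $\mathrm{Draw}(z)$, then every challenge is a one-element chain after $z$.

**Lemma 3.2.** *A chain after $0$ of length $k\ge n$ has conflict at least $4\theta$.*

*Proof.* Let $W_u=\sum_i\exp(-\sum_{v\le u}g_{y_v}(e_i))$. The terms of $W_{u-1}$ are proportional to the probabilities under $G(y_1+\dots+y_{u-1})$. We use
$$e^{-g}\le1-(1-1/e)g\qquad\text{for }g\in[0,1].\tag{2}$$
It gives $W_u/W_{u-1}\le1-8(1-1/e)\theta\le e^{-5\theta}$. Hence $W_k\le Ne^{-5\theta k}$. Every action therefore has total gap at least $5\theta k-\ln N\ge4\theta k$. ∎

So it suffices to assemble challenges into a long chain of small conflict, since no such chain exists. Algorithm 1 does this by merging shorter chains that share a good member of $R$.

**Algorithm 1** (Merging). Let $H=\lceil\log_2n\rceil$ and run $\mathrm{Build}(H,\{0\})$. If it returns, freeze the population. The procedure $\mathrm{Build}(\ell,\mathcal C)$ takes a level $\ell$ and a set $\mathcal C$ of weighted histories.

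1. If $\ell=0$, set $P=\{\mathrm{Draw}(z):z\in\mathcal C\}$, wait for a challenge $y$, and return $(y)$.
2. Otherwise, for $a=1,\dots,r+1$ in turn, let
$$D_a=\mathrm{Build}\big(\ell-1,\ \mathcal C\cup\{z+\Sigma D_{a'}:z\in\mathcal C,\ a'<a\}\big).$$
Return a concatenation $D_{a'}D_a$, with $a'<a$, of smallest conflict.

**Theorem 3.3.** *Suppose there is an $(r,\varepsilon)$-hidden set on $Y$ with $\varepsilon\le\delta/(3H)$. Take $J=(r+1)^{2H}$ in (1). Then the population of Algorithm 1 has at most $(r+1)^H$ members, and with probability at least $1-\gamma$ it receives fewer than $(r+1)^H$ challenges.*

*Proof.* Each level multiplies $|\mathcal C|$ by at most $r+1$, and the top call returns after exactly $(r+1)^H$ challenges. This bounds the population and shows that there are at most $J$ draws. Assume all are accurate.

We claim that $\mathrm{Build}(\ell,\mathcal C)$ returns a sequence of length $2^\ell$ that has conflict at most $\ell\varepsilon$ and is a chain after every $z\in\mathcal C$. This is clear for $\ell=0$. Let $\ell>0$.

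By induction, $D_{a'}$ is a chain after $z$ and $D_a$ is a chain after $z+\Sigma D_{a'}$. Their concatenation is thus a chain after $z$.

Apply Definition 2.1 to the mean of $D_a$. It gives $c_a\in R$ whose average gap on $D_a$ is at most $\mathrm{conf}(D_a)+\varepsilon\le\ell\varepsilon$. Two of the $r+1$ strategies $c_a$ coincide, and the corresponding concatenation has conflict at most $\ell\varepsilon$. This proves the claim.

If the top call returned, its output would be a chain after $0$ of length $2^H\ge n$ and conflict at most $H\varepsilon\le3\theta$. This contradicts Lemma 3.2. ∎

## 4 Learning a Population in Polynomial Time

Algorithm 1 is slow because it decides where a challenge belongs only much later. It must keep all the possibilities open. We would like to assign each challenge to a group at once.

The obstacle is precision. On a group of size $k$, the oracle's optimum and the best member of $R$ can differ in total payoff by $\varepsilon k$. Lemma 3.2 needs groups of size about $(\log N)/\delta$, and at that size this error can swamp the effect of a single challenge.

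We therefore route challenges using much shorter sequences, called *anchors*. When the challenges routed to an anchor turn out to conflict, one of them, chosen at random, is appended to the anchor. This random belief is bad in expectation for every fixed strategy. A union bound over $R$ alone then keeps anchors of length about $(\log r)/\delta$.

Set
$$\Lambda=\ln\frac{2r}{\theta\gamma},\qquad m=\Big\lceil\frac{2\Lambda}\theta\Big\rceil,\qquad K=2rm+1,\qquad C=2rm^2Kn .$$
For a sequence of beliefs $Z$, define the *height* of a strategy $x$ and the *score* of a belief $y$ by
$$h_Z(x)=\theta|Z|-\sum_{z\in Z}g_z(x),\qquad\mathrm{score}(Z,y)=\max_{x\in\Delta_N}\big[h_Z(x)-5m\,g_y(x)\big].$$
The bracket equals $x^\top A(\Sigma Z+5m\,y)$ plus a known constant. So the pure oracle computes the score.

**Algorithm 2** (Anchors). The learner keeps a collection of *live* anchors, initially just the empty anchor $\emptyset$. Each live anchor $Z$ has a sequence $D_Z$ of challenges, called its *log*, and a strategy $x_Z$. Whenever $D_Z$ is empty, $x_Z$ equals a fixed $\mathrm{Draw}(0)$ made at the start. The population is $\{x_Z:Z\text{ live}\}$. On a challenge $y$:

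1. **Route.** Choose a live $Z$ maximizing $\mathrm{score}(Z,y)$, and append $y$ to $D_Z$.
2. **Learn.** If $\mathrm{conf}(D_Z)<4\theta$, set $x_Z=\mathrm{Draw}(\Sigma D_Z)$.
3. **Extend.** Otherwise, pick $y^*$ uniformly from $D_Z$ and make the concatenation $Zy^*$ live. Retire $Z$, unless $Z=\emptyset$. Empty all logs.

Throughout this section, $R$ is an $(r,\varepsilon)$-hidden set on $Y$ with
$$\varepsilon\le\frac{\theta}{24m}.\tag{3}$$
The first lemma shows that every extension sets a record at some member of $R$.

**Lemma 4.1** (Records). *Suppose $y$ is routed to an anchor $Z$ with $|Z|\le m$. Then there is $c\in R$ such that*
$$h_{Zy}(c)\ge h_{Z'}(c)+\theta/2\qquad\text{for every live }Z'.$$

*Proof.* The belief $(\Sigma Z+5m\,y)/(|Z|+5m)$ lies in $Y$. Let $c\in R$ have gap at most $\varepsilon$ there. Since $\varepsilon(|Z|+5m)\le\theta/4$,
$$h_Z(c)-5m\,g_y(c)\ \ge\ \mathrm{score}(Z,y)-\theta/4.\tag{4}$$
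For every live $Z'$, the routing rule gives
$$\mathrm{score}(Z,y)\ge\mathrm{score}(Z',y)\ge h_{Z'}(c)-5m\,g_y(c).$$
Together with (4), this yields $h_Z(c)\ge h_{Z'}(c)-\theta/4$.

Next, $\mathrm{score}(Z,y)\ge\mathrm{score}(\emptyset,y)=0$ and $h_Z(c)\le\theta m$. So (4) also gives $5m\,g_y(c)\le\theta m+\theta/4$, and hence $g_y(c)\le\theta/4$. Therefore
$$h_{Zy}(c)=h_Z(c)+\theta-g_y(c)\ge h_{Z'}(c)+\theta/2.\qquad∎$$

**Lemma 4.2** (Anchors are short and few). *With probability at least $1-\gamma/2$, at all times every anchor has length less than $m$ and at most $2rm$ nonempty anchors are live.*

*Proof.* An extension of $\emptyset$ starts a new *lineage*, and an extension of a nonempty anchor continues that anchor's lineage. Each lineage has exactly one live anchor. Number the lineages in order of birth.

*A supermartingale.* Fix a lineage number and a strategy $c\in R$. Let $Z$ be the current anchor of that lineage, taken to be empty before its birth, and let
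$$X=\exp\Big(\tfrac52\theta|Z|-\sum_{z\in Z}g_z(c)\Big)=\exp\Big(h_Z(c)+\tfrac32\theta|Z|\Big).$$
Whether an extension belongs to this lineage is determined before $y^*$ is picked. The log being sampled has conflict at least $4\theta$, so $\mathbb E\,g_{y^*}(c)\ge4\theta$ given the past. By (2),
$$\mathbb E\,e^{-g_{y^*}(c)}\le1-4(1-1/e)\theta\le e^{-5\theta/2}.$$
Thus $X$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it ever reaches $e^{3\theta m/2}$ with probability at most $e^{-3\theta m/2}$.

Let $E$ be the event that this happens for none of the first $2rm$ lineages and no $c\in R$. Since $me^{-\theta m/2}\le1/\theta$,
$$\Pr[E\text{ fails}]\le2r^2m\,e^{-3\theta m/2}\le\frac{2r^2}\theta e^{-2\Lambda}=\frac{\theta\gamma^2}2\le\frac\gamma2 .$$

*Counting.* Assume $E$, and argue by induction over extensions. Suppose the conclusion holds before some extension.

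All logs are emptied whenever the live anchors change. So $y^*$ was routed under the present collection, and Lemma 4.1 applies to it. Call the resulting $c$ the *owner* of the new anchor. Every earlier nonempty anchor received an owner in the same way.

Taking $Z'=\emptyset$ in Lemma 4.1, each nonempty live anchor has height in $[\theta/2,\theta m]$ at its owner. If two live anchors have the same owner, the older was live when the newer was created. Their heights at that owner then differ by at least $\theta/2$. Each $c\in R$ therefore owns at most $2m$ live anchors, so there are at most $2rm$ lineages.

In particular, the new anchor belongs to one of the first $2rm$ lineages. If it had length $m$, its positive height at its owner would give $X>e^{3\theta m/2}$. This contradicts $E$. ∎

**Theorem 4.3.** *Suppose there is an $(r,\varepsilon)$-hidden set on $Y$ with $\varepsilon\le\delta^2/(6000\Lambda)$. Take $J=C+1$ in (1). With probability at least $1-\gamma$, the population of Algorithm 2 always has at most $K=O(r\Lambda/\delta)$ members, and it receives at most*
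$$C=O\big(r^2\Lambda^3\ln N/\delta^4\big)$$
*challenges.*

*Proof.* We have $m\le3\Lambda/\theta$, so $\theta/(24m)\ge\delta^2/(5832\Lambda)$ and (3) holds. Assume the conclusion of Lemma 4.2, and assume the first $C+1$ draws are accurate. Each challenge causes at most one draw, so the first $C+1$ challenges face only accurate draws.

At most $K$ anchors are live, and there are at most $2rm(m-1)$ extensions. These cut the run into at most $2rm^2$ epochs.

Within an epoch, a challenge appended to $D_Z$ has gap more than $\delta$ for $x_Z$, which is an accurate draw for the current log. So each log is a chain after $0$. By Lemma 3.2, a log triggers an extension no later than when it reaches length $n$.

An epoch thus contains at most $Kn$ challenges, and the total is at most $2rm^2Kn=C$. ∎

## 5 Simultaneous External and Swap Regret

We now run the Blum–Mansour reduction on the population, together with an external learner $\mathcal E$. Whenever the opponent's average play conditional on some recommendation is a challenge, we pass it to the population learner and restart.

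Assume $T\ge\ln N$ and put $\eta=\sqrt{(\ln N)/T}$. Cut time into *blocks* of $b=\lceil\delta/\eta\rceil$ rounds.

**Algorithm 3** (Combined learner). Let $x^1,\dots,x^k$ be the current population. Index $0$ stands for the current strategy $q_t$ of the learner $\mathcal E$ from Lemma 5.2 below. For each $a\in\{0,\dots,k\}$, keep a vector $z_a$, initially $0$, and a copy $\mathcal H_a$ of Hedge over $\{1,\dots,k\}$ with rate $\delta$. A master $\mathcal B$ runs Hedge over two experts with rate $T^{-1/2}$ and is never restarted. In round $t$:

1. **Combine.** Let $Q_t$ be the $(k+1)\times(k+1)$ matrix whose row $a$ is the distribution of $\mathcal H_a$, with zero in column $0$. Let $\beta_t$ be the master's weight on its first expert. Compute a stationary distribution $w_t$ of $\beta_t\mathbf 1e_0^\top+(1-\beta_t)Q_t$.
2. **Play** $x_t=w_t(0)q_t+\sum_{a\ge1}w_t(a)x^a$ and observe $y_t$. Put $u_t(0)=q_t^\top Ay_t$, and $u_t(a)=(x^a)^\top Ay_t$ for $a\ge1$.
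3. **Update** $\mathcal E$ with $y_t$, each $\mathcal H_a$ with gains $w_t(a)u_t$, and $\mathcal B$ with gains $(u_t(0),\,w_t^\top Q_tu_t)$. Add $w_t(a)y_t$ to each $z_a$.
4. **Reset.** If some nonzero $z_a$, normalized, is a challenge, submit one such belief and reset every $\mathcal H_a$ and $z_a$ for the new population. If a block has ended, reset $\mathcal H_0$ and $z_0$.

### 5.1 Main Result

**Theorem 5.1.** *Run Algorithm 3 with Algorithm 2 as its population learner.*

1. *In every game and against every opponent, with probability at least $1-\gamma$,*
$$\mathrm{Regret}\le4\sqrt{T\ln N}.$$
2. *Suppose the opponent plays in a convex set $Y$ on which there is an $(r,\varepsilon)$-hidden set with $\varepsilon\le\delta^2/(6000\Lambda)$, where $\Lambda=\ln(18r/(\delta\gamma))$. If $T\ge T_0=O(r^3\Lambda^5\ln N/\delta^7)$, then with probability at least $1-\gamma$,*
$$\mathrm{SwapRegret}\le4\delta T.$$

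*With Algorithm 1 as the population learner, the same conclusions hold with the condition $\varepsilon\le\delta/(3H)$ and with $T_0=(r+1)^{O(H)}$.*

A deviation could learn the current time from the actions proposed by $\mathcal E$. The following lemma, proved in Appendix A, limits this by making $\mathcal E$ move slowly.

**Lemma 5.2.** *There is a learner $\mathcal E$, making $O(T^2\ln(NT/\gamma))$ smooth oracle calls per block, with two properties.*

- *(a) Each block has a distribution $\hat q$ such that $q_t\le e^\delta\hat q$ coordinatewise throughout the block.*
- *(b) With probability at least $1-\gamma$, its external regret is at most $2.6\sqrt{T\ln N}$.*

*Proof of Theorem 5.1.* By stationarity,
$$x_t^\top Ay_t=w_t^\top u_t=\beta_tu_t(0)+(1-\beta_t)\,w_t^\top Q_tu_t .$$
The master's regret is at most $\sqrt T$, so
$$\sum_tx_t^\top Ay_t\ \ge\ \max\Big\{\sum_tu_t(0),\ \sum_tw_t^\top Q_tu_t\Big\}-\sqrt T.\tag{5}$$
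Part 1 follows from the first term and Lemma 5.2(b).

For part 2, suppose the population has at most $K$ members and receives at most $C$ challenges. A *segment* $\sigma=(a,I)$ consists of an index $a$ and a maximal interval $I$ of rounds between resets of $\mathcal H_a$. The population is fixed during a segment. The number of segments satisfies
$$S\le(C+1)(K+1)+\sqrt{T\ln N}/\delta+1 .$$
Put $z_\sigma=\sum_{t\in I}w_t(a)y_t$ and $\mu_\sigma=\|z_\sigma\|_1$, so that $\sum_\sigma\mu_\sigma=T$.

*Reducing deviations to segments.* Fix $\phi:[N]\to[N]$. A segment with $a\ge1$ contributes
$$\sum_ix^a(i)(Az_\sigma)_{\phi(i)}\le V(z_\sigma)$$
to the payoff of $\phi$. A segment with $a=0$ lies inside one block. As payoffs are nonnegative, Lemma 5.2(a) bounds its contribution by $e^\delta V(z_\sigma)$. Since $e^\delta-1\le2\delta$ and $V(z_\sigma)\le\mu_\sigma$,
$$\sum_t\sum_ix_t(i)(Ay_t)_{\phi(i)}\le\sum_\sigma V(z_\sigma)+2\delta T.\tag{6}$$

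*Bounding one segment.* Remove the last round from $z_\sigma$. What remains is either zero or, after normalization, not a challenge, since no reset occurred earlier in the segment. Restoring that round increases $V$ by at most $1$. Hence
$$V(z_\sigma)\le\max_{a'\ge1}(x^{a'})^\top Az_\sigma+\delta\mu_\sigma+1 .$$
The regret bound for $\mathcal H_a$ gives
$$\max_{a'\ge1}(x^{a'})^\top Az_\sigma\le\sum_{t\in I}w_t(a)(Q_tu_t)_a+\frac{\ln K}\delta+\frac{\delta\mu_\sigma}8 .$$

*Summing.* Add these inequalities over all segments and apply (5) and (6):
$$\mathrm{SwapRegret}\le\frac{25}8\delta T+\sqrt T+S\Big(1+\frac{\ln K}\delta\Big).$$
This is at most $4\delta T$ once $T$ exceeds a suitable constant times
$$\frac{CK\ln(2K)}{\delta^2}+\frac{\ln N\,\ln^2(2K)}{\delta^6}.$$
The values of $C$ and $K$ from Theorem 4.3 give $O(r^3\Lambda^5\ln N/\delta^7)$. Those from Theorem 3.3 give $(r+1)^{O(H)}$, because $\ln N$ and $1/\delta$ are both at most $2^H$. ∎

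### 5.2 Efficient Implementation

**Observation 5.3.** *With Algorithm 2, each round of Algorithm 3 takes time $\mathrm{poly}(T,\ln N,1/\delta,\ln(r/\gamma))$, whether or not a hidden set exists.*

*Proof.* At most one challenge is submitted per round, so there are at most $T+1$ anchors. Every anchor and every log has length at most $T$. Every query is a weighted combination of $y_1,\dots,y_t$. Population members have support at most $s$, which is given by (1), and $q_t$ has support $O(T^2\ln(NT/\gamma))$. The stationary distribution solves a linear system with at most $T+2$ unknowns. ∎

With Algorithm 1, the time per round is also polynomial in $(r+1)^H$.

### 5.3 Computing Equilibria

**Corollary 5.4.** *Consider a two-player game, and let $\varepsilon\le\delta^2/(6000\Lambda)$.*

1. *Suppose player 1 has an $(r,\varepsilon)$-hidden set on $\Delta_N$. Then a $4\delta$-correlated equilibrium can be computed in time $\mathrm{poly}(r,\ln N,1/\delta,\ln(1/\gamma))$, with probability at least $1-\gamma$. Player 2 needs only a pure oracle.*
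2. *Suppose both players have such hidden sets and access to the oracles of Section 2.2. Then a $2\delta$-Nash equilibrium can be found with polynomially many oracle calls, with probability at least $1-2\gamma$. The method solves at most $2C+1$ games, each of size at most $K\times K$.*

*Proof.* For part 1, run Algorithm 3 for $T_0$ rounds and let player 2 best respond to each $x_t$. Player 2 has no swap regret, and Theorem 5.1 bounds that of player 1.

For part 2, run Algorithm 2 for each player. Compute any $\delta$-Nash equilibrium $(x,y)$ of the game restricted to the two populations. If $y$ is a challenge for player 1, or $x$ is one for player 2, submit it and repeat. By Theorem 4.3 this happens at most $2C$ times. At termination,
$$V(y)\le\max_a(x^a)^\top Ay+\delta\le x^\top Ay+2\delta,$$
and likewise for player 2. ∎

Each restricted game in part 2 can be solved in time $K^{O(\log K/\delta^2)}$ (Lipton et al., 2003).

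In extensive-form games with perfect recall, maximization and softmax sampling over pure strategies are both done by dynamic programming on the game tree (see Farina et al., 2022). Under its hidden-set assumption, part 1 therefore gives a normal-form $4\delta$-correlated equilibrium in time polynomial in the tree size, $r$ and $1/\delta$.

## 6 Discussion

The hidden game problem remains tractable when the hidden set is only approximately sufficient, when its good member depends on the opponent, and when no best response belongs to it. The algorithm never identifies $R$. It uses the existence of $R$ only to bound how often its own population can be challenged.

**Limitations.** Our dependence on $\delta$ is worse than the one Buzaglo et al. (2025) state under strict dominance, and we do not claim that our exponents are optimal. The polynomial algorithm reaches accuracy about $\sqrt{\varepsilon\log(r/\varepsilon)}$. Nearly linear dependence on $\varepsilon$ costs us quasi-polynomial time, and we do not know whether accuracy $O(\varepsilon)$ is possible in polynomial time. Swap regret is measured on mixed strategies, as in the original problem. The algorithms take $\delta$ and an upper bound on $r$ as input, and we assume exact oracles.

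## A Deferred Analysis

**Proof of Proposition 2.3.** Draw a uniformly random permutation $\pi$ of $[N]$. Let $A(i,j)=1$ if $\pi(i)\ge\pi(j)$, and $A(i,j)=0$ otherwise. The action $\pi^{-1}(N)$ forms a $(1,0)$-hidden set. On a query $z$, let the pure oracle return the element of the support of $z$ with the largest $\pi$-value, which is a best response. The opponent plays $j_t=\pi^{-1}(N-T+t)$.

Reveal $\pi(i)$ to the algorithm for every action $i$ that it names or the opponent plays. This information determines all oracle answers. Call it a *hit* if the algorithm names some $j_t$ before the opponent plays it.

Given the revealed information, the $\pi$-value of a new action is uniform on at least $N-Q-T$ unused values. So a hit occurs with probability at most
$$\frac{QT}{N-Q-T}\le\frac12 .$$
Without a hit, $x_t$ is supported on actions with $\pi$-value below $\pi(j_t)$. The algorithm then earns $0$, while $\pi^{-1}(N)$ earns $T$. Averaging over $\pi$ gives a fixed game with the stated property. ∎

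**Proof of Lemma 5.2.** Consider a block starting at time $t_0$, and let $p=G(\eta\sum_{\tau<t_0}y_\tau)$. Let $\hat q$ be the empirical distribution of $s'=\lceil113\,T^2\ln(4NT/\gamma)\rceil$ samples from $p$. During the block, play
$$q_t(i)\ \propto\ \hat q(i)\exp\Big(\eta\sum_{\tau=t_0}^{t-1}(Ay_\tau)_i\Big).$$
The exponent lies in $[0,\delta]$, because $\eta(b-1)<\delta$. This proves (a).

For (b), put $\alpha=1/(15T)$. For $d\ge1$ and columns $j_1,\dots,j_d$, consider the function $i\mapsto\prod_{\ell}A(i,j_\ell)$, which takes values in $[0,1]$. By Hoeffding's inequality, its means under $p$ and $\hat q$ differ by more than $d\alpha$ with probability at most $2e^{-2s'\alpha^2d}$. Summing over all tuples and all $d$ gives at most
$$2\sum_{d\ge1}\big(Ne^{-2s'\alpha^2}\big)^d\le\gamma/T.$$
So with probability at least $1-\gamma$, no such deviation occurs in any block. Assume this.

Expanding the exponential, every $z\ge0$ with $\|z\|_1\le2$ then satisfies
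$$\Big|\mathbb E_{i\sim p}\,e^{(Az)_i}-\mathbb E_{i\sim\hat q}\,e^{(Az)_i}\Big|\le\sum_{d\ge1}\frac{2^d\,d\,\alpha}{d!}=2e^2\alpha\le\frac1T .$$
Since this holds for all such $z$ at once, it applies to $z=\eta\sum_{t\in I}y_t$, where $I$ is the block. Indeed $\|z\|_1\le\eta b\le\delta+\eta\le2$. Both expectations are at least $1$, so their logarithms also differ by at most $1/T$.

Now consider the potential $\ln\sum_i\exp(\eta\sum_{\tau\le t}(Ay_\tau)_i)$, which starts at $\ln N$. Over the block $I$ it increases by
$$\ln\mathbb E_p\,e^{(Az)_i}\ \le\ \ln\mathbb E_{\hat q}\,e^{(Az)_i}+\frac1T\ \le\ \eta\sum_{t\in I}q_t^\top Ay_t+\frac{\eta^2|I|}8+\frac1T .$$
The last step applies Hoeffding's lemma to each round of the block. The final potential is at least $\eta\max_i\sum_t(Ay_t)_i$. Summing over at most $T$ blocks, the regret of $\mathcal E$ is at most
$$\frac{\ln N+1}\eta+\frac{\eta T}8\le2.6\sqrt{T\ln N}.\qquad∎$$
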